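# Pricing the periodic maintenance problem by deleting periods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Grigoriev, van de Klundert and Spieksma (2006) proved that the pricing problem in their set-partitioning formulation of the periodic maintenance problem can be solved in $O(mT^3)$ time, where $m$ is the number of machines and $T$ is the cycle length. We give a simpler proof. It is an induction on the number of periods that rests on one identity. It uses no graph, no shortest path algorithm and no assumption on the signs of the dual prices. We also show that, under the sign conditions that hold in column generation, pricing a machine is an unconstrained shortest cycle problem. The running time bound is unchanged.

*Keywords:* Combinatorial optimization; Cyclic scheduling; Preventive maintenance; Column generation

## 1. Introduction

A maintenance plan is often drawn up for a week or a year and then repeated. The last service in the plan therefore affects the condition of a machine at the start of the plan. Any method for optimizing such plans has to account for this link between the two ends of the horizon.

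Grigoriev et al. (2006) compute optimal plans by branch and price. Their main theorem (Theorem 2 of their paper) states that the pricing problem can be solved in $O(mT^3)$ time. Much of their proof is devoted to joining the two ends of the horizon. In this note the link is what drives the induction: a service in the final period changes only the term of the cost that wraps around, so that period can be absorbed into this term and deleted.

### 1.1. Problem description

Write $[n]=\{1,\dots,n\}$. An instance of the *periodic maintenance problem* (PMP) has machines $i\in[m]$ and periods $t\in[T]$, which repeat cyclically. Each period has room for one service, and every machine must be serviced at some point in the cycle. A service of machine $i$ costs $b_i\ge 0$. If its latest service was $j$ periods ago, running it for a period costs $ja_i$, with $a_i>0$. The objective is to minimize the cost of one cycle. Running times count arithmetic operations and comparisons.

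Section 2 discusses earlier work, and Section 3 states the pricing problem. Section 4.1 contains the new proof, which is complete in itself. Sections 4.2 and 4.3 add the shortest cycle formulation and the treatment of branching. Section 5 concludes.

## 2. Literature review

Anily et al. (1998) and Bar-Noy et al. (2002) study the problem when the cycle length may be chosen freely. Grigoriev et al. (2006) introduce the version with given $T$. For that version, Todosijević et al. (2016) propose a further integer program and a neighborhood search heuristic.

The only published proof of the pricing theorem that we know is the original one. It builds a graph whose arcs go forward in time, and uses the signs of the dual prices to show that the arc lengths are non-negative. It then defines a threshold for each pair of first and last service periods, and verifies that a path below its threshold gives an improving column. Finally it calls the Floyd–Warshall algorithm.

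The simplest alternative known to us is folklore. One tries each period as the first service, cuts the cycle open there, and solves a path problem by a recursion of the type of Wagner and Whitin (1958). Kalinowski et al. (2018) use a case distinction of this kind for cyclic on/off sequences, with one copy of a network for each possible last switch. Jia et al. (2026) model cyclic replenishment plans as cycles on the periods, with a constraint that excludes cycles going around the horizon more than once.

Eliminating one index at a time is a classical idea. It underlies the algorithm of Floyd (1962), the min-plus Gaussian elimination of Carré (1971), and nonserial dynamic programming (Bertelè and Brioschi, 1972). Our elimination step is their pivot, applied only to the entries that wrap around. What we contribute is the resulting proof of the pricing theorem, together with the observation in Section 4.2.

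## 3. Modeling PMP

We use the set-partitioning formulation of Grigoriev et al. (2006). A *strategy* is a non-empty set $s\subseteq[T]$ of service periods. The number of steps from period $p$ to the next occurrence of period $q$ is

$$
d(p,q)=\begin{cases}q-p&\text{if }p<q,\\ T+q-p&\text{if }p\ge q.\end{cases}
$$

For $s=\{t_1<\dots<t_k\}$, put $t_{k+1}=t_1$. The cost of strategy $s$ for machine $i$ is

$$
c_{i,s}=\sum_{j=1}^{k}\left(b_i+a_i\binom{d(t_j,t_{j+1})}{2}\right). \tag{1}
$$

The formulation selects one strategy per machine, with no period used twice. Its linear relaxation is

$$
\min\Big\{\sum_{i,s}c_{i,s}x_{i,s}\;:\;\sum_s x_{i,s}=1\ \ (i\in[m]),\quad \sum_i\sum_{s\ni t}x_{i,s}\le1\ \ (t\in[T]),\quad x\ge0\Big\}. \tag{2}
$$

Let $u_i$ and $v_t$ be dual prices for the two groups of constraints. In column generation they satisfy $v_t\le0$. The *pricing problem* is to find a machine $i$ and a strategy $s$ with

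$$
c_{i,s}-\sum_{t\in s}v_t<u_i, \tag{3}
$$

or to report that there is no such pair.

## 4. Solving the pricing problem

### 4.1. Deleting a period

For any $n\times n$ table $w$ and any non-empty set $s=\{t_1<\dots<t_k\}\subseteq[n]$, write

$$
w(s)=w(t_1,t_2)+\dots+w(t_{k-1},t_k)+w(t_k,t_1).
$$

In particular, $w(\{t\})=w(t,t)$. By (1), the left-hand side of (3) equals $w_i(s)$ for the $T\times T$ table

$$
w_i(p,q)=b_i-v_p+a_i\binom{d(p,q)}{2}. \tag{4}
$$

**Theorem 1.** *For arbitrary real prices $u$ and $v$, the pricing problem can be solved in $O(mT^3)$ time.*

**Proof.** It suffices to minimize $w_i(s)$ for each $i$. We show by induction that, for any $n\times n$ table $w$, a non-empty set minimizing $w(s)$ can be found in $O(n^3)$ time. For $n=1$ the only candidate is $\{1\}$. For $n>1$, define a table $w'$ on $[n-1]$ by

$$
w'(p,q)=\begin{cases}w(p,q)&\text{if }p<q,\\ \min\{w(p,q),\;w(p,n)+w(n,q)\}&\text{if }p\ge q.\end{cases} \tag{5}
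$$

Let $s\subseteq[n-1]$ be non-empty. The only term $w(p,q)$ of $w(s)$ with $p\ge q$ is the last one, and adding $n$ to $s$ replaces this term by $w(p,n)+w(n,q)$. Hence

$$
w'(s)=\min\{w(s),\;w(s\cup\{n\})\}. \tag{6}
$$

Every non-empty subset of $[n]$ other than $\{n\}$ occurs on the right of (6) for some $s$. So if $s^*$ minimizes $w'$, then the best of $s^*$, $s^*\cup\{n\}$ and $\{n\}$ minimizes $w$. Forming $w'$ and comparing these three sets takes $O(n^2)$ time, which gives $O(n^3)$ in total. □

**Example.** Take $T=4$, $a_i=b_i=1$ and $v=(-2,0,-1,0)$. Starting from (4) and deleting periods 4, 3 and 2 gives

$$
\begin{pmatrix}9&3&4&6\\4&7&1&2\\3&5&8&2\\1&2&4&7\end{pmatrix}\to
\begin{pmatrix}7&3&4\\3&4&1\\3&4&6\end{pmatrix}\to
\begin{pmatrix}7&3\\3&4\end{pmatrix}\to
\begin{pmatrix}6\end{pmatrix}.
$$

From right to left, the minimizers are $\{1\}$, $\{2\}$, $\{2\}$ and $\{2,4\}$. The last has value 4, so machine $i$ has an improving column exactly when $u_i>4$.

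Both arguments in Section 2 split the problem into cases according to the ends of the strategy. They then translate strategies into paths and rely on the correctness of a shortest path recursion. The proof above has none of these steps. The smaller instance is again a cyclic problem of the same kind, and (6) is checked by looking at a single term. The numbers produced by (5) can also be obtained from the folklore recursion run backwards in time, so the gain lies in the proof and not in the computation.

Grigoriev et al. (2006, Corollary 4.1) deduce from the pricing theorem that (2) is solvable in time polynomial in $m$ and $T$. They use the equivalence of separation and optimization (Grötschel et al., 1981). That deduction applies here without change. The numbers stay of polynomial size, since each entry of each table is a sum of at most $T$ entries of $w_i$.

### 4.2. A shortest cycle formulation

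If the Floyd–Warshall algorithm is taken as given, as it is in the original proof, there is a second short argument. Let $G_i$ be the complete directed graph on $[T]$, loops included, with arc lengths (4). A cycle of $G_i$ may visit its periods in any order, and so may go around the horizon several times. Such cycles need not be excluded.

**Proposition 2.** *If $a_i\ge0$, then the length of a shortest directed cycle of $G_i$ equals $\min_s w_i(s)$, and the vertex set of any such cycle attains this minimum.*

**Proof.** A cycle with vertex set $s$ leaves each $p\in s$ once, by an arc into $s$. Since $w_i(p,q)$ is non-decreasing in $d(p,q)$, the arc to the cyclically next period of $s$ is a cheapest such arc. Thus the cycle has length at least $w_i(s)$, and the cycle that visits $s$ in increasing order has length exactly $w_i(s)$. □

In column generation we have $a_i>0$, $b_i\ge0$ and $v\le0$, so all arc lengths are non-negative. For such lengths, the algorithm of Floyd (1962) computes all distances $\operatorname{dist}(q,p)$, with corresponding paths, in $O(T^3)$ time. A shortest cycle is then found by minimizing $w_i(p,q)+\operatorname{dist}(q,p)$ over all $p,q$, where $\operatorname{dist}(p,p)=0$. This proves the $O(mT^3)$ bound again under these sign conditions.

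### 4.3. Branching

The branching rule of Grigoriev et al. (2006) either requires or forbids a service of a machine in a given period.

**Corollary 3.** *Theorem 1 remains true if each machine has a set of required periods and a set of forbidden periods.*

**Proof.** The proof of Theorem 1 allows entries equal to $+\infty$. If $t$ is forbidden for machine $i$, set $w_i(t,q)=+\infty$ for all $q$. If $t$ is required, set $w_i(p,q)=+\infty$ whenever $d(p,t)<d(p,q)$, that is, whenever the step from $p$ to $q$ skips $t$. These changes take $O(T^3)$ time per machine. A strategy that respects all the restrictions keeps its value, and every other strategy gets value $+\infty$. □

## 5. Conclusions

The $O(mT^3)$ bound for pricing in PMP follows from the identity (6) by induction on the number of periods. The argument uses only that the cost of a strategy is a sum over cyclically consecutive services. It therefore also covers period-dependent service costs and any tabulated operating cost between two services. We do not claim that the cubic bound is best possible for the particular costs (1).

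## References

Anily, S., Glass, C.A., Hassin, R., 1998. The scheduling of maintenance service. Discrete Applied Mathematics 82, 27–42.

Bar-Noy, A., Bhatia, R., Naor, J.S., Schieber, B., 2002. Minimizing service and operation costs of periodic scheduling. Mathematics of Operations Research 27, 518–544.

Bertelè, U., Brioschi, F., 1972. Nonserial Dynamic Programming. Academic Press, New York.

Carré, B.A., 1971. An algebra for network routing problems. Journal of the Institute of Mathematics and its Applications 7, 273–294.

Floyd, R.W., 1962. Algorithm 97: Shortest path. Communications of the ACM 5, 345.

Grigoriev, A., van de Klundert, J., Spieksma, F.C.R., 2006. Modeling and solving the periodic maintenance problem. European Journal of Operational Research 172, 783–797.

Grötschel, M., Lovász, L., Schrijver, A., 1981. The ellipsoid method and its consequences in combinatorial optimization. Combinatorica 1, 169–197.

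Jia, M., Schrotenboer, A.H., Marandi, A., Chen, F., 2026. The distributionally robust cyclic inventory routing problem. arXiv:2605.03785.

Kalinowski, T., Lidén, T., Waterer, H., 2018. Tight MIP formulations for bounded length cyclic sequences. arXiv:1809.01773.

Todosijević, R., Benmansour, R., Hanafi, S., Mladenović, N., Artiba, A., 2016. Nested general variable neighborhood search for the periodic maintenance problem. European Journal of Operational Research 252, 385–396.

Wagner, H.M., Whitin, T.M., 1958. Dynamic version of the economic lot size model. Management Science 5, 89–96.
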